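# A Short Proof of the Bias Correction in the Deterministic Policy Gradient Method for MPC-Based Policies

Claude

*Autonomous unpublished manuscript*

Abstract— **We give a short proof of the theorem of Gros and Zanon stating that a compatible advantage function approximation, corrected by the mean and covariance of the exploration, yields an asymptotically exact Deterministic Policy Gradient. We show that, at every exploration size, the estimate is the policy gradient formula with the derivative of the action-value function replaced by its regression slope. One tangent plane and the Cauchy–Schwarz inequality then give the limit. The original proof uses three regularity conditions that its statement leaves out. We make them explicit, show on simple examples that the statement is false if any one is dropped, and verify them for a class of MPC-based policies.**

## I. Introduction

Model Predictive Control (MPC) can serve as a policy in Reinforcement Learning, and can be tuned by the Deterministic Policy Gradient (DPG) method [5]. If the exploration has to respect the MPC constraints, it is in general neither centered nor isotropic, and the compatible advantage function approximation (CAFA) of [5] can give a biased gradient. Gros and Zanon proposed a corrected CAFA and showed that its bias vanishes with the exploration [2, Theorem 2].

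Their proof splits the optimality condition of the critic into four terms. One of them contains a Taylor remainder, which is expanded again into an infinite series involving all the moments of the exploration. An earlier version [1, Proposition 1] uses a similar splitting and the Delta method, for transformed Gaussian noise and under polynomial growth conditions. Kordabad, Esfahani and Gros [3] also use such a splitting. They bound the remainder by a quadratic, assuming a bounded Hessian and an exploration that is bounded and asymptotically centered and isotropic.

In this paper, we apply no expansion to the optimality condition. We read it as an exact formula for the gradient estimate, in which neither the critic nor the baseline appears. The limit is then obtained from two derivatives and a fourth moment, without any series. The ingredients are classical. Our reading of the optimality condition is the one used for stochastic policies by Sutton et al. [6]. The regression slope, its exactness on affine functions and its comparison with the gradient through Taylor's theorem are standard in ensemble optimization, see [4, Section 2].

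Section II recalls the setting. Section III contains the theorem and its whole proof. The next two sections only concern the hypotheses: Section IV verifies them for MPC-based policies, and Section V shows that the implicit ones cannot be removed. Section VI concludes.

## II. Background

We fix the parameters $\boldsymbol\theta$ of a deterministic policy $\boldsymbol\pi=\boldsymbol\pi_{\boldsymbol\theta}(\mathbf s)\in\mathbb R^m$. We write $J$ for its expected discounted cost, $Q(\mathbf s,\mathbf a)$ for its action-value function, and $G=\nabla_{\boldsymbol\theta}\boldsymbol\pi_{\boldsymbol\theta}(\mathbf s)$. The advantage function differs from $Q$ by a function of $\mathbf s$ only, so that the policy gradient [5] to be estimated is

$$\nabla_{\boldsymbol\theta}J=\mathbb E_{\mathbf s}\left[G\,\nabla_{\mathbf a}Q(\mathbf s,\boldsymbol\pi)\right],\tag{1}$$

where $\mathbb E_{\mathbf s}$ refers to the discounted or steady-state distribution of the closed-loop states.

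The applied action is $\mathbf a^{\mathrm e}=\boldsymbol\pi+\mathbf e$, where the law of the exploration $\mathbf e$ depends on $\mathbf s$ and on a parameter $\sigma>0$. For MPC-based policies, $\mathbf a^{\mathrm e}$ is a feasible action closest to $\boldsymbol\pi+\mathbf d$, where $\mathbf d$ is centered with covariance $\sigma I$. This structure is not needed in Section III. We write $\mathbb E_{\mathbf e}$ for the expectation given $\mathbf s$, and set

$$\boldsymbol\mu=\mathbb E_{\mathbf e}[\mathbf e],\qquad \bar{\mathbf a}=\boldsymbol\pi+\boldsymbol\mu,\qquad \mathbf z=\mathbf a^{\mathrm e}-\bar{\mathbf a},\qquad \Sigma=\mathbb E_{\mathbf e}[\mathbf z\mathbf z^\top].$$

### A. Corrected Advantage Function Approximation

The CAFA of [2] is

$$\hat A^{\mathbf w}(\mathbf s,\mathbf a)=\mathbf w^\top GM(\mathbf a-\bar{\mathbf a}),\qquad M=\sigma\Sigma^{-1}.\tag{2}$$

Given a baseline $\hat V(\mathbf s)$, the weights $\mathbf w$ minimize

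$$\mathbb E_{\mathbf s}\mathbb E_{\mathbf e}\left[\frac1\sigma\left(Q(\mathbf s,\mathbf a^{\mathrm e})-\hat V(\mathbf s)-\hat A^{\mathbf w}(\mathbf s,\mathbf a^{\mathrm e})\right)^2\right],\tag{3}$$

and the policy gradient estimate is

$$\widehat{\nabla_{\boldsymbol\theta}J}=\mathbb E_{\mathbf s}\left[G\,\nabla_{\mathbf a}\hat A^{\mathbf w}\right].\tag{4}$$

As these definitions presuppose, $\Sigma$ is invertible almost everywhere and (3) is a finite quadratic function of $\mathbf w$.

### B. Regression Slope

At a given state, the regression slope of a function $f$ of the action is

$$S[f]=\Sigma^{-1}\,\mathbb E_{\mathbf e}\left[\mathbf z\,f(\mathbf a^{\mathrm e})\right].$$

The map $S$ is linear and satisfies

$$S[f]=\nabla_{\mathbf a}f\quad\text{if $f$ is affine},\tag{5}$$

$$\|S[f]\|^2\le\operatorname{tr}(\Sigma^{-1})\;\mathbb E_{\mathbf e}\left[f(\mathbf a^{\mathrm e})^2\right].\tag{6}$$

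Indeed, (5) follows from $f(\mathbf a^{\mathrm e})=f(\bar{\mathbf a})+\mathbf z^\top\nabla_{\mathbf a}f$ and $\mathbb E_{\mathbf e}[\mathbf z]=0$. Bound (6) is the Cauchy–Schwarz inequality, since $\mathbb E_{\mathbf e}\|\Sigma^{-1}\mathbf z\|^2=\operatorname{tr}(\Sigma^{-1})$.

## III. Exactness under constrained exploration

We begin with the hypotheses listed in [2].

**Assumption 1:**

a. For almost every $\mathbf s$, the function $Q(\mathbf s,\cdot)$ is analytic near $\boldsymbol\pi$.

b. The state distribution has a bounded density.

c. For almost every $\mathbf s$, as $\sigma\to0$, we have $\boldsymbol\mu\to0$ and $\sigma^{-1}\mathbb E_{\mathbf e}[\mathbf z^{\boldsymbol\alpha}]\to0$ for all multi-indices with $|\boldsymbol\alpha|>2$.

The moment condition is printed in [2] without a limit sign, but is described there as a limit. An equality would force $\Sigma=0$.

The proof in [2] also takes three steps that Assumption 1 does not justify. To pass from its equation (30) to (31), it treats $M$ as bounded, and it integrates a local Taylor series over all explored actions and takes the limit term by term. To reach (33), it takes the limit under $\mathbb E_{\mathbf s}$. We record the corresponding conditions.

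**Assumption 2 (implicit in [2]):** As $\sigma\to0$:

a. For almost every $\mathbf s$, the matrix $M$ remains bounded.

b. Distant actions are negligible: for almost every $\mathbf s$ and every small fixed $\delta>0$, we have $S[\chi Q]\to0$, where $\chi$ is the indicator of $\|\mathbf a-\bar{\mathbf a}\|>\delta$.

c. If $G\,S[Q]$ converges almost everywhere, its limit can be taken under $\mathbb E_{\mathbf s}$, e.g., by dominated convergence.

No proof can do without conditions of this kind, because the theorem is false if any one of the three is deleted, see Section V. Condition b holds trivially if the support of $\mathbf e$ shrinks to zero. It also follows from Assumptions 1c and 2a if $Q(\mathbf s,\cdot)$ grows at most polynomially, since $\|\mathbf z\|\,|\chi Q|$ is then bounded by a multiple of $\|\mathbf z\|^{2k}$ for some integer $k\ge2$.

**Theorem 1 ([2, Theorem 2]):** Under Assumptions 1 and 2, for any minimizers $\mathbf w$ of (3),

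$$\lim_{\sigma\to0}\widehat{\nabla_{\boldsymbol\theta}J}=\nabla_{\boldsymbol\theta}J.$$

*Proof:* Since $\nabla_{\mathbf w}\hat A^{\mathbf w}=\sigma G\Sigma^{-1}\mathbf z$, the optimality condition of (3) is $\mathbb E_{\mathbf s}\big[G\,S[Q-\hat V-\hat A^{\mathbf w}]\big]=0$. The function $\hat V+\hat A^{\mathbf w}$ is affine in the action, so by (5) this condition reads

$$\widehat{\nabla_{\boldsymbol\theta}J}=\mathbb E_{\mathbf s}\big[G\,S[Q]\big].\tag{7}$$

By (1) and Assumption 2c, it remains to show that $S[Q]\to\nabla_{\mathbf a}Q(\mathbf s,\boldsymbol\pi)$ for almost every $\mathbf s$.

Fix such a state and omit it from the notation. Choose a small $\delta>0$ such that $Q$ is $C^2$ on the closed ball of radius $2\delta$ around $\boldsymbol\pi$, and take $\sigma$ small enough that $\|\boldsymbol\mu\|\le\delta$. Let $T(\mathbf a)=Q(\bar{\mathbf a})+\nabla_{\mathbf a}Q(\bar{\mathbf a})^\top(\mathbf a-\bar{\mathbf a})$ be the tangent plane at the mean action. Then

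$$Q=T+\chi Q+r,\qquad |r(\mathbf a)|\le C\|\mathbf a-\bar{\mathbf a}\|^2,\tag{8}$$

with $C$ independent of $\sigma$. For $\|\mathbf a-\bar{\mathbf a}\|\le\delta$, this is Taylor's theorem. For $\|\mathbf a-\bar{\mathbf a}\|>\delta$, it holds because $r=-T$ there and $T$ has bounded coefficients.

We now apply $S$ to (8). By (5) and $\boldsymbol\mu\to0$, we have $S[T]=\nabla_{\mathbf a}Q(\bar{\mathbf a})\to\nabla_{\mathbf a}Q(\boldsymbol\pi)$. By Assumption 2b, $S[\chi Q]\to0$. Finally, (6) and Assumptions 1c and 2a give

$$\|S[r]\|^2\le C^2\operatorname{tr}(M)\,\frac{\mathbb E_{\mathbf e}\|\mathbf z\|^4}{\sigma}\to0.\qquad\blacksquare$$

The proof uses less than Assumption 1. Analyticity can be replaced by $C^2$ regularity near $\boldsymbol\pi$, and the moment condition is needed for $|\boldsymbol\alpha|=4$ only. Assumption 1b only ensures that the exceptional states carry no weight.

We also note that Assumption 2b excludes no case covered by the series argument of [2]. That argument concludes with [2, (31)], which states that $S[Q]\to\nabla_{\mathbf a}Q(\boldsymbol\pi)$. Our limits for $S[T]$ and $S[r]$ do not use Assumption 2b, so by (8) this conclusion implies it.

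## IV. The assumptions for MPC-based policies

In this section, we verify the assumptions from the problem data when $\mathbf a^{\mathrm e}$ is the projection of $\boldsymbol\pi+\mathbf d$ on the closed set of feasible actions. We take $\mathbf d$ uniform on the centered ball of radius $\rho$, so that $\rho^2=(m+2)\sigma$.

We call a state *regular*, with constants $\kappa,\rho_0>0$, if for every $\rho\le\rho_0$ the feasible actions within distance $\rho$ of $\boldsymbol\pi$ contain a ball of radius $\kappa\rho$. This holds whenever the feasible set is convex with nonempty interior, as one sees by shrinking an interior ball towards $\boldsymbol\pi$.

**Proposition 1:** For this exploration:

(i) Assumptions 1c and 2b hold for any feasible set.

(ii) Assumption 2a holds if almost every state is regular.

(iii) Suppose in addition that $Q(\mathbf s,\cdot)$ is $C^2$ with $\|\nabla^2_{\mathbf a}Q\|\le K$ within distance $2\rho_0$ of $\boldsymbol\pi$, that $\kappa,\rho_0,K$ do not depend on $\mathbf s$, and that $\mathbb E_{\mathbf s}\|G\|<\infty$. Then Assumption 2c holds and, for $\rho\le\rho_0$,

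$$\big\|\widehat{\nabla_{\boldsymbol\theta}J}-\nabla_{\boldsymbol\theta}J\big\|\le c\sqrt\sigma\;\mathbb E_{\mathbf s}\|G\|,\qquad c=2K(m+2)\sqrt{m/\kappa^{m+2}}.$$

*Proof:* (i) Since $\boldsymbol\pi$ is feasible, $\|\mathbf e-\mathbf d\|\le\|\mathbf d\|$. Hence $\|\mathbf e\|\le2\rho$, $\|\boldsymbol\mu\|\le 2\rho$ and $\|\mathbf z\|\le4\rho$. Both claims follow from $\rho=O(\sqrt\sigma)$.

(ii) With probability $\kappa^m$, the point $\boldsymbol\pi+\mathbf d$ falls in the feasible ball of radius $\kappa\rho$. Given this event, $\mathbf a^{\mathrm e}$ is uniform on that ball, with covariance $\kappa^2\sigma I$. The law of total covariance gives $\Sigma\succeq\kappa^{m+2}\sigma I$.

(iii) On the explored actions, $Q$ differs from its tangent plane at $\boldsymbol\pi$ by at most $2K\rho^2$. By (5), (6) and the bound on $\Sigma$, we obtain $\|S[Q]-\nabla_{\mathbf a}Q(\mathbf s,\boldsymbol\pi)\|\le c\sqrt\sigma$. Both claims follow by multiplying by $\|G\|$, integrating and using (7). ∎

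## V. Examples

We give three problems in which Assumption 1 and two of the three conditions in Assumption 2 hold, while the conclusion of Theorem 1 fails. In each of them, the state $s$ is uniform on $(0,1)$, the baseline is zero, and the discount factor is zero. Thus $Q$ equals the stage cost $L$, and $J=\mathbb E_s[L(s,\boldsymbol\pi_\theta(s))]$. We work at $\theta=0$ and compute the estimate from (7), whose derivation uses neither assumption.

### A. Unbounded Correction Matrix

Let $m=2$, and let the policy minimize $a_2$ subject to

$$(a_2-\theta-a_1^2)^2\,(1+\theta-a_2)\le0.$$

The feasible set is the union of the parabola $a_2=\theta+a_1^2$ and the half-plane $a_2\ge\theta+1$, and $\boldsymbol\pi_\theta=(0,\theta)$. With $L=a_2-a_1^2$, we have $J=\theta$ and $\nabla_\theta J=1$.

We use the exploration of Section IV. Assumptions 1c and 2b hold by Proposition 1, and 2c holds because nothing depends on $s$. For $2\rho<1$, the action $\mathbf a^{\mathrm e}$ lies on the parabola. Its law has no atoms, since all points projected on a given point lie on one normal line. A line meets the parabola at most twice, so $\Sigma$ is invertible. However, $Q$ vanishes on the parabola, and therefore $\widehat{\nabla_\theta J}=0$ for all small $\sigma$.

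### B. Distant Actions

Let $m=1$ and $\pi_\theta=\theta$ without constraints, so that $e=d$ and $M=1$. Let $L=a^3\exp(a^2)$, which gives $\nabla_\theta J=0$. We take $d$ symmetric, with $|d|=1/\sigma$ with probability $p=\sigma^5\exp(-1/\sigma^2)$, and $|d|=t$ otherwise. The choice $t^2=(\sigma-p/\sigma^2)/(1-p)\sim\sigma$ gives the variance $\sigma$.

For $k>2$, we have $\mathbb E|d|^k\le t^k+p\sigma^{-k}=o(\sigma)$. Assumptions 1, 2a and 2c thus hold, but

$$\widehat{\nabla_\theta J}=\sigma^{-1}\,\mathbb E\left[d^4\exp(d^2)\right]=1+O(\sigma).$$

### C. Limit and State Expectation

Let $m=1$ and $\pi_\theta=\theta s$ without constraints, and let $d=\pm\sqrt\sigma$ with equal probabilities. With $L=(a/s)^3\exp(-a^2/s)$, Assumptions 1, 2a and 2b hold. We have $J=\theta^3\int_0^1\exp(-\theta^2s)\,\mathrm ds$, so that $\nabla_\theta J=0$, in agreement with (1). However,

$$\widehat{\nabla_\theta J}=\int_0^1\frac{\sigma}{s^2}\exp(-\sigma/s)\,\mathrm ds=\exp(-\sigma)\to1.$$

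## VI. Conclusions

The corrected CAFA of [2] evaluates the DPG formula with the regression slope of $Q$ in place of its derivative. Its asymptotic exactness follows because this slope is exact on the tangent plane at the mean action, while the Cauchy–Schwarz inequality controls the remainder. The three regularity conditions left implicit in [2] cannot be dropped. They hold for uniform disturbances projected on uniformly regular feasible sets when the Hessian of $Q$ is bounded and $G$ is integrable, and the bias is then $O(\sqrt\sigma)$.
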